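# THE SHARP CONVERGENCE RATE OF ENTROPIC PROXIMAL ALGORITHMS FOR AFFINE MONOTONE VARIATIONAL INEQUALITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider a solvable variational inequality with an affine monotone mapping on a polyhedron $\{x\ge0:Ax=b\}$ that contains a positive point. We prove that the proximal point algorithm with an entropic distance $H$, and parameters bounded away from zero and infinity, converges to a solution $\bar x$ with $H(\bar x,x^k)=O(\log k/k)$. No uniqueness, strict complementarity or second-order condition is assumed. If the kernel is strongly convex on the polyhedron, as it is on every polytope, the same rate holds under square summable relative errors, and for the mirror-prox and optimistic methods with small steps. The logarithm cannot be removed: on a three-dimensional quadratic game, with small constant steps and from an open set of starting points, all three methods have $H(\bar x,x^k)$ of exact order $\log k/k$ and paths of infinite length.

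**Key Words and Phrases:** Variational inequalities, proximal distances, entropy, rate of convergence, degenerate solutions, multiplicative weights.

**2020 Mathematics Subject Classification:** 90C33, 47H05, 65K15.

## 1. Introduction

The subject of this paper is the Variational Inequality Problem (VIP) for an affine monotone mapping on a polyhedron. This class contains linear and convex quadratic programs, monotone linear complementarity problems and convex-concave quadratic games; see Facchinei and Pang [8].

For the Euclidean Proximal Point Method (PPM) the rate on this class is settled. Convergence is linear on every solvable problem, by the results of Robinson [18] and Luque [12]. We ask for the corresponding result when the distance is the relative entropy. The question matters for three reasons:

- The entropy gives the basic example of a proximal distance [1], and it generates the exponential multiplier method [22].
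- The explicit counterparts of the entropic (PPM), mirror-prox [13] and optimistic multiplicative weights [16, 17], are standard methods for games.
- Solutions commonly lie on the boundary, where the distance is singular and the Euclidean argument does not apply.

The classical convergence theorems for Bregman distances assume paramonotonicity [4, 19], which fails for matrix games. Orabona [14] recently proved convergence, without a rate, of optimistic multiplicative weights on smooth convex-concave games. Rates for the iterates are known under extra structure. They are linear for linear programs [11, 22] and for matrix games with a unique equilibrium [23]. Azizian et al. [2] obtained $H(\bar x,x^k)=O(1/k)$ under a second-order sufficiency condition.

Papa Quiroz and Cruzado Acuña [15] obtained $H$-linear and $H$-superlinear rates for an inexact (PPM) with proximal distances. They use a growth condition and a Lipschitz condition on the gradient of the distance near the limit. For the entropy, the latter holds only at interior points. They also propose the study of problems with additional constraints $Ax=b$. Our starting point is their algorithm, in that setting, with an arbitrary limit point.

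We show that, for parameters bounded away from zero and infinity, the exact algorithm satisfies
$$H(\bar x,x^k)=O\Big(\frac{\log k}{k}\Big)$$
on every solvable affine monotone problem with a positive feasible point. The constant depends on the problem and on the sequence. When the kernel is strongly convex on the feasible set, the bound extends to the inexact algorithm and, with small steps, to the two explicit methods. If no strictly complementary solution exists, no run achieves $o(1/k)$. Finally, an example shows that the order $\log k/k$ is attained, so the rate $O(1/k)$ of [2] is false without a second-order condition.

Section 2 collects the tools. Section 3 presents the algorithms and the structure of the solution set. Section 4 proves convergence, and Section 5 proves the rate and its optimality. Section 6 compares the results with earlier work.

## 2. Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $x_I$ for the part of $x$ with indices in $I$ (extended by zeros when convenient), and $t_\pm=\max\{\pm t,0\}$. The notation $a\lesssim b$ means $a\le Cb$, where $C$ may depend on the data and on the generated sequence, but not on iteration indices. We write $a\asymp b$ if $a\lesssim b\lesssim a$. Estimates involving $\log k$ are for $k\ge2$.

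Let $A$ have full row rank (it may be absent), and put
$$\Omega=\{x\in\mathbb R^n:x\ge0,\ Ax=b\},\qquad \Omega_+=\Omega\cap\mathbb R^n_{++}.$$

**Definition 2.1.** Given $\sigma\ge0$, let $h(x)=\sum_i(x_i\log x_i-x_i)+\frac\sigma2\|x\|^2$. The entropic distance is its Bregman distance
$$H(z,x)=\sum_i\Big(z_i\log\frac{z_i}{x_i}-z_i+x_i\Big)+\frac\sigma2\|z-x\|^2,\qquad z\ge0,\ x>0.$$

We have $\nabla h(x)=\log x+\sigma x$, and the three point identity [6] reads
$$H(z,x')=H(z,x)-H(x',x)+\langle\nabla h(x')-\nabla h(x),x'-z\rangle. \tag{2.1}$$

**Lemma 2.1** (Hoffman [10]). *For each matrix $D$ there is $C$ such that $\operatorname{dist}(x,\{z:Dz\le a\})\le C\|(Dx-a)_+\|$ for all $x$ and all $a$ for which the set is nonempty.*

We shall also use two consequences of this lemma.

- If $f,g$ are linear maps and $\ker g\subset\ker f$, then $\|f(x)\|\lesssim\|g(x)\|$.
- If $(d,w)$ belongs to a fixed polyhedral cone, then $w$ can be changed so that the pair stays in the cone and $\|w\|\lesssim\|d\|$.

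**Lemma 2.2.** *There is $C_A$ such that, if $x,x'\in\Omega_+$ and $\nabla h(x')-\nabla h(x)+f\in\operatorname{Im}A^\top$, then $\|\nabla h(x')-\nabla h(x)\|\le C_A\|f\|$.*

*Proof.* Let $g=\nabla h(x')-\nabla h(x)$. By the mean value theorem, $x'-x=Dg$ with $D$ positive diagonal. Since $ADg=0$, we get $g=-f+A^\top(ADA^\top)^{-1}ADf$. The matrices $A^\top(ADA^\top)^{-1}AD$ are bounded uniformly over positive diagonal $D$, by the theorem of Stewart [20] and Todd [21]. $\square$

**Lemma 2.3.** *Let $f_1,\dots,f_r$ be linear functionals of norm at most one on a Euclidean space, and let $\varepsilon\in(0,1)$. There is $\kappa_0>0$ such that, for every point $\pi$ and every $R>0$, there are $\kappa\in[\kappa_0,1]$ and $\pi'$ with*
$$\|\pi'-\pi\|\le\varepsilon\kappa R,\qquad\text{and for each }i,\quad f_i(\pi')=0\ \text{ or }\ |f_i(\pi')|\ge\kappa R.$$

*Proof.* Choose $C\ge1$ with $\operatorname{dist}(\pi,\bigcap_{i\in I}\ker f_i)\le C\max_{i\in I}|f_i(\pi)|$ for all $I$ and $\pi$, and put $\vartheta=\varepsilon/(2C)$. One of the $r+1$ intervals $[2\vartheta^{j+1}R,2\vartheta^jR)$, $0\le j\le r$, contains none of the numbers $|f_i(\pi)|$. Take $\kappa=\vartheta^j$, and project $\pi$ onto the common kernel of those $f_i$ with $|f_i(\pi)|<2\vartheta\kappa R$. The projection moves $\pi$ by at most $\varepsilon\kappa R$, so the other functionals keep absolute value at least $\kappa R$. $\square$

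## 3. Inexact proximal method

Let $T(x)=Mx+q$. The (VIP) is to find $x\in\Omega$ such that $\langle T(x),z-x\rangle\ge0$ for all $z\in\Omega$.

**Algorithms (IPP), (MP) and (OM)**

**Initialization:** Choose positive parameters $\lambda_k$ and a point $x^0=y^0\in\Omega_+$.

**Main Steps:** For $k=1,2,\dots$, find $x^k,y^k\in\Omega_+$ and $u^k\in T(y^k)+\operatorname{Im}A^\top$ with
$$u^k+\lambda_k\big(\nabla h(x^k)-\nabla h(x^{k-1})\big)=e^k, \tag{3.1}$$
following one of these rules throughout.

- **(IPP)** $y^k=x^k$ and $\|e^k\|/\lambda_k\le\eta_k\sqrt{H(x^k,x^{k-1})}$, where $\sum_k\eta_k^2<\infty$.
- **(MP), (OM)** $e^k=0$, $\eta_k=0$, and $y^k$ minimizes $\langle T(\hat y^k),\cdot\rangle+\lambda_kH(\cdot,x^{k-1})$ on $\Omega$. Here $\hat y^k=x^{k-1}$ for (MP) and $\hat y^k=y^{k-1}$ for (OM).

**Remark 3.1.** (IPP) is the algorithm of [15] with $d=H$, with equality constraints added and with $\sum\eta_k<\infty$ relaxed. (MP) is mirror-prox. (OM) is optimistic mirror descent, which for $\sigma=0$ on a product of simplices is optimistic multiplicative weights. Exact (IPP) steps exist under (H1) below, because each asks for a zero of a coercive maximal monotone operator with domain $\Omega_+$.

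The following assumptions are in force from now on.

- **(H1)** $\Omega_+\ne\emptyset$, $\langle Md,d\rangle\ge0$ for $d\in\ker A$, and the (VIP) has a solution.
- **(H2)** $0<\underline\lambda\le\lambda_k\le\bar\lambda$. We write $c_k=1/\lambda_k$.
- **(H3)** Except for exact (IPP), there is $\alpha>0$ with $H(z,x)\ge\frac\alpha2\|z-x\|^2$ on $\Omega\times\Omega_+$. For (MP) and (OM), also $\underline\lambda\ge4\|M\|/\alpha$.

Such an $\alpha$ exists whenever $\sigma>0$ or $\Omega$ is bounded.

The pairs $(y^k,u^k)$ lie in the affine space $\mathcal A=\{(z,v):Az=b,\ v\in T(z)+\operatorname{Im}A^\top\}$. Let $L$ be its direction space. The quadratic form $\langle d,w\rangle$ is nonnegative on $L$. Hence its zeros form a subspace $L_0$, and
$$\langle d,w'\rangle+\langle d',w\rangle=0\qquad\text{for }(d,w)\in L_0,\ (d',w')\in L. \tag{3.2}$$

A *solution pair* is a point $(z,v)\in\mathcal A$ with $z,v\ge0$ and $\langle z,v\rangle=0$. By linear programming duality, the solutions of the (VIP) are the first components of these pairs. Any two of them satisfy $\langle z,v'\rangle=\langle z',v\rangle=0$ by monotonicity, so they form a convex set.

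Fix a solution pair $(x^*,u^*)$ with largest supports, and consider the usual partition (see [9])
$$B=\operatorname{supp}x^*,\qquad N=\operatorname{supp}u^*,\qquad J=(B\cup N)^c.$$
Put $Z=J\cup N$. A strictly complementary solution exists exactly when $J=\emptyset$. Define
$$\mathcal P=\{(d,w)\in L:d_Z=0,\ w_B=0\},\qquad\mathcal V=\{(d,w)\in\mathcal P:w_J=0\}.$$
Then $\mathcal V\subset\mathcal P\subset L_0$, and differences of solution pairs lie in $\mathcal V$. Let $V$ be the space of first components of $\mathcal V$.

**Lemma 3.1.**

i) *If $(d,w)\in L_0$, $d_N=0$, $w_B=0$, $d_J\ge0$ and $w_J\ge0$, then $(d,w)\in\mathcal V$.*

ii) *There are a matrix $G$ and a linear map $(d,w)\mapsto(\tilde d,\tilde w)$ from $L$ to $\mathcal P$ such that*
$$\|(\tilde d,\tilde w)\|\lesssim\operatorname{dist}((d,w),\mathcal V),\qquad\|\tilde d\|\lesssim\|d\|+\|w_B\|,$$
$$\|w_J-\tilde w_J-Gd_J\|\lesssim\|d_N\|+\|w_B\|.$$

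*Proof.* i) For small $t>0$, $(x^*,u^*)+t(d,w)$ is a solution pair. Maximality of the supports gives $d_J=w_J=0$.

ii) Let $\mathcal W=\{(0,w)\in L:w_B=0\}\subset\mathcal P$, and let $\mathcal W_1$ be a complement of $\mathcal W\cap\mathcal V$ in $\mathcal W$. Choose a complement $\mathcal P_1\supset\mathcal W_1$ of $\mathcal V$ in $\mathcal P$, and a complement $L_1$ of $\mathcal P$ in $L$. Our map is the projection onto $\mathcal P_1$ along $\mathcal V\oplus L_1$.

It vanishes on $\mathcal V$ and sends $\mathcal W$ into $\mathcal W$, which gives the first two estimates. The expression $w_J-\tilde w_J$ vanishes on $\mathcal P$, so it is a linear function of $(d_J,d_N,w_B)$. This gives the third. $\square$

## 4. Global convergence

Put $\delta_k=H(x^k,y^k)+H(y^k,x^{k-1})$ and $\delta_0=0$. For inexact (IPP), we discard finitely many iterations so that $\sum_k\eta_k^2\le\alpha/2$.

The reference point in the next proposition need not be a solution.

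**Proposition 4.1.** *Let $(z,v)\in\mathcal A$ with $z\ge0$ and $\langle z,v\rangle=0$. For $0\le k<l$,*
$$\begin{aligned}\max_{k<j\le l}H(z,x^j)&+\sum_{j=k+1}^l\Big[\delta_j+\langle u^j-v,y^j-z\rangle+\langle v,y^j\rangle_+\Big]\\&\lesssim H(z,x^k)+\delta_k+\sum_{j=k+1}^l\langle v,y^j\rangle_-,\end{aligned}$$
*with a constant independent of $(z,v)$. All terms are nonnegative.*

*Proof.* Applying (2.1), once for (IPP) and twice for the explicit methods, gives
$$H(z,x^j)=H(z,x^{j-1})-\delta_j-c_j\langle u^j,y^j-z\rangle+r_j.$$
For exact (IPP), $r_j=0$. For inexact (IPP),
$$r_j=c_j\langle e^j,x^j-z\rangle\le\tfrac12\delta_j+\alpha^{-1}\eta_j^2H(z,x^j).$$
For the explicit methods, $r_j=c_j\langle M(\hat y^j-y^j),x^j-y^j\rangle$, and (H3) gives
$$r_j\le\frac\alpha8\big(\|x^{j-1}-y^{j-1}\|^2+\|y^j-x^{j-1}\|^2+2\|x^j-y^j\|^2\big)\le\tfrac14\delta_{j-1}+\tfrac12\delta_j.$$

Write $\langle u^j,y^j-z\rangle=\langle u^j-v,y^j-z\rangle+\langle v,y^j\rangle$. Let $S$ be the maximum in the statement, and let $\Gamma=H(z,x^k)+\delta_k+\sum_{j=k+1}^lc_j\langle v,y^j\rangle_-$. Summing, we get for $k<l'\le l$
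$$H(z,x^{l'})+\sum_{j=k+1}^{l'}\Big[\tfrac14\delta_j+c_j\langle u^j-v,y^j-z\rangle+c_j\langle v,y^j\rangle_+\Big]\le\Gamma+\tfrac12S.$$
Hence $S\le2\Gamma$, and the result follows. $\square$

**Proposition 4.2.**

i) *The sequences $\delta_k$, $\|e^k\|$, $\|y_N^k\|$ and $\langle u^k-u^*,y^k-x^*\rangle$ are summable.*

ii) *The sequences $x^k,y^k,u^k$ are bounded, the coordinates of $x_B^k$ are bounded away from zero, and $x_i^{k-1}\asymp y_i^k\asymp x_i^k$ for all $i$.*

iii) *$\|y^k-x^k\|^2+\|y^k-x^{k-1}\|^2+\sum_iy_i^k(u_i^k)^2\lesssim\delta_k$. In particular, $\|u_B^k\|^2\lesssim\delta_k$.*

*Proof.* Proposition 4.1 with $(x^*,u^*)$, together with $\|e^k\|\lesssim\eta_k\sqrt{\delta_k}$, gives i). It also shows that $H(x^*,x^k)$ is bounded, so $x^k$ is bounded and $x_B^k$ stays away from zero. For the explicit methods, $y^k$ is bounded by (H3).

By Lemma 2.2, $\nabla h(x^k)-\nabla h(x^{k-1})$ and $\nabla h(y^k)-\nabla h(x^{k-1})$ are bounded. This completes ii).

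For bounded, comparable positive numbers $a,a'$, the one-dimensional distance is comparable to $a(\log a-\log a')^2$. Also $|a-a'|\lesssim a|\log a-\log a'|$. These facts and (3.1) give iii). $\square$

Given a solution pair $(z,v)$, define
$$(X^k,U^k)=\sum_{j=1}^kc_j(y^j-z,\,u^j-v)\in L,\qquad\Phi_k=1+\sum_{j=1}^kc_j\sum_{i\in Z}y_i^j.$$
Summing (3.1) gives
$$U_i^k=-\log x_i^k+O(1)\qquad\text{whenever }v_i=0. \tag{4.1}$$
Thus $U_B^k$ is bounded and $U_J^k$ is bounded below. Also $X_N^k$ is bounded and $X_J^k\ge0$.

**Lemma 4.1.** $\operatorname{dist}((X^k,U^k),\mathcal V)\lesssim\min\{\Phi_k,\sqrt k\}$.

*Proof.* By Lemma 3.1 i), $\mathcal V$ is defined within $L$ by $d_Z=0$, $w_B=0$, $w_J\ge0$. Lemma 2.1 gives the bound $\Phi_k$.

The conditions of Lemma 3.1 i) also define $\mathcal V$. The distance to $L_0$ is comparable to the seminorm $\langle d,w\rangle^{1/2}$ on $L$. By Proposition 4.2 i),
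$$\langle X^k,U^k\rangle^{1/2}\le\sum_{j\le k}c_j\langle y^j-x^*,u^j-u^*\rangle^{1/2}\lesssim\sqrt k.$$
A second use of Lemma 2.1 gives the other bound. $\square$

**Theorem 4.1.** *Under (H1)–(H3), $x^k$ and $y^k$ converge to a solution $\bar x$ with support $B$.*

*Proof.* Let $d^j$ be the orthogonal projection of $y^j-x^*$ onto $V^\perp$. By Lemma 4.1, $Y^k=\sum_{j\le k}c_jd^j=O(\sqrt k)$. By Proposition 4.2, the differences $d^j-d^{j-1}$ are square summable, so $\sum_{j\le k}\|d^j-d^{j-1}\|=o(\sqrt k)$. Summation by parts yields
$$\sum_{j=1}^kc_j\|d^j\|^2=\langle Y^k,d^k\rangle-\sum_{j=2}^k\langle Y^{j-1},d^j-d^{j-1}\rangle=o(k).$$
Hence a subsequence of $x^k$ converges to some $\bar x\in x^*+V$, and the support of $\bar x$ is $B$.

Choose $v$ with $(\bar x,v)\in(x^*,u^*)+\mathcal V$. Then $\langle v,y^j\rangle_-\lesssim\|y_N^j\|$ is summable. Apply Proposition 4.1 with $k$ in the subsequence. It shows that $H(\bar x,x^k)\to0$ along the whole sequence.

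Finally, let $\bar u$ be a cluster point of $\sum_{j\le k}c_ju^j/\sum_{j\le k}c_j$. Then $(\bar x,\bar u)\in\mathcal A$, and summing (3.1) gives $\bar u\ge0$ and $\bar u_B=0$. So $(\bar x,\bar u)$ is a solution pair. $\square$

## 5. Rate of convergence

From now on, $(X^k,U^k)$ is formed with the pair $(\bar x,\bar u)$. We first prove $H(\bar x,x^k)\lesssim\Phi_k/k$, and then use this estimate to prove $\Phi_k\lesssim\log k$.

For $z$ near $\bar x$ with $z_Z=0$, we have
$$H(z,x^k)\asymp\|z_B-x_B^k\|^2+\|x_Z^k\|. \tag{5.1}$$
Put $R_k^2=\sup_{j\ge k}\big(H(\bar x,x^j)+\delta_j\big)$, so that $R_k$ decreases to zero. Propositions 4.1 and 4.2 give
$$\begin{gathered}R_k^2\lesssim H(\bar x,x^k)+\delta_k,\qquad\sum_{j>k}\big(\delta_j+\langle\bar u,y^j\rangle\big)\lesssim R_k^2,\\ \|y^k-\bar x\|^2+\|y_Z^k\|\lesssim R_k^2.\end{gathered}\tag{5.2}$$

Lower order terms will be measured by
$$\omega_k=R_k+\Big(\sum_{j>k}\eta_j^2\Big)^{1/2},\qquad\zeta_k=\sqrt{\delta_k}+\omega_kR_k,\qquad\bar\zeta_k=\frac1k\sum_{j=1}^k\zeta_j.$$
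Let $\langle d,d'\rangle_*=\sum_{i\in B}(\sigma+1/\bar x_i)d_id_i'$. By (3.1),
$$a^k:=\sum_{j>k}c_ju_B^j=\log x_B^k-\log\bar x_B+\sigma(x^k-\bar x)_B+\sum_{j>k}c_je_B^j.$$
The last sum is $O(\omega_kR_k)$ by the Cauchy–Schwarz inequality. Taylor's formula then gives
$$\|a^k\|\lesssim R_k,\qquad\langle d_B,a^k\rangle=\langle d,y^k-\bar x\rangle_*+O(\|d\|\zeta_k). \tag{5.3}$$

**Lemma 5.1.** *Let $k\le l<l+m\le2k$, and let $\bar y$ be the average of $y^{l+1},\dots,y^{l+m}$ with weights $c_j$. Then*
$$\|\bar y-\bar x\|\lesssim\frac{\Phi_{2k}}m+\frac{R_k}{\sqrt m}+\bar\zeta_k.$$

*Proof.* Let $N_0=\{i\in N:\bar u_i=0\}$ and $\tau^k=\sum_{j>k}c_jy_{N_0}^j$. For $(d,w)\in\mathcal V$, identity (3.2) gives $\langle d,u^j\rangle=-\langle w_N,y_N^j\rangle$. By (5.2), the tail sums of the coordinates in $N\setminus N_0$ are $O(R_k^2)$. So (5.3) implies
$$\langle d,y^k-\bar x\rangle_*=-\langle w_{N_0},\tau^k\rangle+O(\|(d,w)\|\zeta_k),\qquad(d,w)\in\mathcal V. \tag{5.4}$$

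We first bound $\tau^k$. By (4.1), $U_{N_0}^k$ is bounded below. By Lemmas 4.1 and 2.1, there is $(d,w)\in\mathcal V$ with $w_{N_0}\ge0$ and $\|d-X^k\|\lesssim\Phi_k$. We may choose $w$ with $\|w\|\lesssim\|d\|$. Summing (5.4) with weights $c_j$ gives $\langle d,X^k\rangle_*\le C\|d\|k\bar\zeta_k$. Since $\langle\cdot,\cdot\rangle_*$ is positive definite on $V$, we obtain
$$\|X^k\|\lesssim\Phi_k+k\bar\zeta_k.$$
Now sum (5.4) for the fixed pair $(x^*-\bar x,u^*-\bar u)$, whose second component is positive on $N_0$. The coordinates of $\tau^j$ are nonnegative and nonincreasing, so
$$k\|\tau^k\|\lesssim\|X^k\|+k\bar\zeta_k\lesssim\Phi_k+k\bar\zeta_k.$$

By Lemma 4.1, $\bar y-\bar x$ is within $O(\Phi_{2k}/m)$ of some $d\in V$. Choose $(d,w)\in\mathcal V$ with $\|w\|\lesssim\|d\|$, and average (5.4) over $l<j\le l+m$. Using (5.2), we get
$$\|d\|\lesssim\Phi_{2k}/m+\|\tau^k\|+R_k/\sqrt m+\omega_kR_k.$$
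Since $\omega_kR_k\le\bar\zeta_k$ and $m\le k$, the lemma follows. $\square$

The next lemma is the main estimate. The iterates may rest at distance $R$ from $\bar x$, but Lemma 5.1 forces them to leave within $O(\Phi/R)$ steps. We show that each departure contributes at least a multiple of $R^3$ to $\sum\delta_j$.

**Lemma 5.2.** *There is $K$ such that, for all large $k$,*
$$R_{2k}\le\max\Big\{\tfrac12R_k,\ K\sqrt{\Phi_{2k}/k},\ K\bar\zeta_k\Big\}.$$

*Proof.* Write $R=R_k$ and $\Phi=\Phi_{2k}$, and suppose the inequality fails. Then
$$R_{2k}>R/2,\qquad kR^2\ge K^2\Phi\ge K^2,\qquad\bar\zeta_k\le R/K.$$
We will choose constants $\theta,\varepsilon,K_1,K$ in this order, and then take $k$ large. The constants implicit in $\lesssim$ do not depend on them.

*Step 1: quiet indices.* By (5.2),
$$\sum_{j=k+1}^{2k}\big(\|y_Z^j\|+\sqrt{\delta_j}\big)\lesssim\Phi+\sqrt kR\lesssim kR^2/K.$$
So at least three quarters of the indices $l\in(k,2k]$ satisfy $\|y_Z^l\|+\sqrt{\delta_l}\lesssim R^2/K$. Call these indices quiet. By (5.1) and (5.2),
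$$R^2\lesssim\|y^l-\bar x\|^2+\|y_Z^l\|+\delta_l.$$
Hence, for large $K$, every quiet index has $\|y^l-\bar x\|\ge\gamma_0R$, with $\gamma_0>0$ independent of $K$.

*Step 2: a reference point.* Consider the polyhedral cone of vectors $g\ge0$ such that $g_B=0$ and $\langle g,w\rangle=0$ for all $(0,w)\in\mathcal P$. Let $g^1,\dots,g^r$ generate it, each with coordinate sum one. The cone contains $y_Z$ for every $y\in\Omega$, because such a $w$ lies in $\operatorname{Im}A^\top$ and $\langle w,y_Z\rangle=\langle w,y-\bar x\rangle=0$. By the definition of the cone,
$$|\langle g^i,w\rangle|\lesssim\|d\|+\|w_B\|\qquad\text{for }(d,w)\in L. \tag{5.5}$$

Let $l$ be quiet. The pair $(y^l-\bar x,u^l-\bar u)$ is within $O(R^2/K)$ of a point of $\mathcal P$. Apply Lemma 2.3 to that point, in the space $\mathcal P$, with the functionals $\langle g^i,w\rangle$. We obtain $\kappa\in[\kappa_0,1]$ and $(d',w')\in\mathcal P$. Put $z=\bar x+d'$ and $v=\bar u+w'$. For large $K$ and $k$, we have $z\in\Omega$, $\langle z,v\rangle=0$, and
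$$\|z-y^l\|\le2\varepsilon\kappa R,\qquad H(z,x^l)+\delta_l\lesssim\varepsilon^2\kappa^2R^2. \tag{5.6}$$

By (5.5), $|\langle g^i,w'\rangle|\lesssim R$. The numbers $\langle g^i,\bar u\rangle$ are fixed and nonnegative. So, for large $k$, $\langle g^i,v\rangle<0$ forces $\langle g^i,\bar u\rangle=0$, and therefore
$$\langle g^i,v\rangle<0\quad\Longrightarrow\quad\kappa R\le|\langle g^i,v\rangle|\lesssim R. \tag{5.7}$$

*Step 3: departure.* Let $m=\lceil K_1\Phi/R\rceil$. For large $k$ we have $K_1\le m\le2K_1\Phi/R\le k/4$. Suppose that $l\le2k-m$, and let $l'>l$ be the first index with
$$\|y^{l'}-z\|+\sqrt{\delta_{l'}}>\theta\kappa R.$$
We claim that $l'$ exists and $l'\le l+m$. Otherwise, taking $\theta+2\varepsilon\le\gamma_0/2$, the average in Lemma 5.1 satisfies $\|\bar y-\bar x\|\ge\gamma_0R/2$. That lemma bounds the same quantity by a multiple of $R/K_1+R/\sqrt{K_1}+R/K$. This is impossible for large $K_1$ and $K$.

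*Step 4: the cost of departure.* For $l<j<l'$, (5.5) gives $|\langle g^i,u^j-v\rangle|\lesssim\theta\kappa R$. Fix $\theta$ so that this is at most $\kappa R/2$. By Jensen's inequality and (5.7),
$$\sum_\nu g^i_\nu(u_\nu^j)^2\ge\langle g^i,u^j\rangle^2\ge\tfrac14\kappa R\,\langle g^i,v\rangle_-.$$
Write $y_Z^j$ as a nonnegative combination of the $g^i$ and use Proposition 4.2 iii). This gives
$$\langle v,y^j\rangle_-\lesssim\delta_j/(\kappa R),\qquad l<j<l'.$$
For $j=l'$, the same decomposition gives $\langle v,y^j\rangle_-\lesssim R\|y_Z^j\|\lesssim R^3$. Proposition 4.1 and (5.6) now yield
$$\theta^2\kappa^2R^2\lesssim H(z,x^{l'})+\delta_{l'}\lesssim\varepsilon^2\kappa^2R^2+R^3+\frac1{\kappa R}\sum_{j=l+1}^{l+m}\delta_j.$$
Choose $\varepsilon$ small relative to $\theta$. For large $k$ we conclude that $\sum_{j=l+1}^{l+m}\delta_j\ge\gamma_1R^3$, with $\gamma_1>0$ independent of $K$.

*Step 5: counting.* There are at least $k/2$ quiet indices in $(k,2k-m]$. Among them we can select at least $k/(2m)$ that are spaced by at least $m$. By (5.2),
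$$R^2\gtrsim\frac k{2m}\gamma_1R^3\ge\frac{\gamma_1kR^4}{4K_1\Phi}\ge\frac{\gamma_1K^2}{4K_1}R^2.$$
This is a contradiction for large $K$. $\square$

**Proposition 5.1.** $R_k^2\lesssim\Phi_k/k$.

*Proof.* By (5.2), $\bar\zeta_{2k}\le\frac12\bar\zeta_k+C(k^{-1/2}+\omega_k)R_k$. Put $F_k=R_k+10K\bar\zeta_k$. For large $k$, Lemma 5.2 gives $F_{2k}\le0.6F_k+K\sqrt{\Phi_{2k}/k}$. Hence
$$\sqrt{2k}\,F_{2k}\le0.85\sqrt k\,F_k+K\sqrt{2\Phi_{2k}}.$$
Since $\Phi_k$ is nondecreasing, $\sqrt kF_k\lesssim\sqrt{\Phi_k}$ along powers of two. Monotonicity of $R_k$ gives the result for all $k$. $\square$

**Proposition 5.2.** $\Phi_k\lesssim\log k$.

*Proof.* *Step 1: approximate complementarity.* Let $G$ and $(\tilde X^j,\tilde U^j)\in\mathcal P$ be given by Lemma 3.1 ii). Together with Lemma 4.1 and (5.2), that lemma gives
$$\|(\tilde X^j,\tilde U^j)\|\lesssim\Phi_j,\qquad\|\tilde X^j-\tilde X^{j-1}\|\lesssim R_j,\qquad GX_J^j=U_J^j-\tilde U_J^j+O(1).$$
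We estimate the pairing of $y_J^j$ with $U_J^j$ and with $\tilde U_J^j$.

Use (4.1), $x_i^j\asymp y_i^j$, and the inequality $y\log(1/y)\le y\log k+1/k$. They give
$$\sum_{j\le k}c_j\langle y_J^j,U_J^j\rangle\le C\Phi_k\log k.$$
Next, (3.2) gives
$$-\langle y_J^j,\tilde U_J^j\rangle=\langle u_B^j,\tilde X_B^j\rangle+\langle y_N^j,\tilde U_N^j\rangle.$$
The last terms contribute $O(\Phi_k)$ in total, because $y_N^j$ is summable. Since $c_ju_B^j=a^{j-1}-a^j$, summation by parts gives
$$\sum_{j\le k}c_j\langle u_B^j,\tilde X_B^j\rangle=\sum_{j\le k}\langle a^{j-1},\tilde X_B^j-\tilde X_B^{j-1}\rangle-\langle a^k,\tilde X_B^k\rangle.$$
By (5.3) this is $O(\sum_{j<k}R_j^2+\Phi_k)$, which is $O(\Phi_k\log k)$ by Proposition 5.1. Therefore
$$\sum_{j\le k}\langle X_J^j-X_J^{j-1},GX_J^j\rangle\le C\Phi_k\log k. \tag{5.8}$$

*Step 2: a limit curve.* Suppose that $\Phi_k/\log k\to\infty$ along a subsequence. Then $J\ne\emptyset$. Let $\Lambda_j=\sum_{i\in J}X_i^j=\Phi_j+O(1)$. Define piecewise linear curves $\psi_k:[0,1]\to\mathbb R^J$ by
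$$\psi_k(\Lambda_j/\Lambda_k)=X_J^j/\Lambda_k,\qquad0\le j\le k.$$
The coordinates of $\psi_k(t)$ are nondecreasing and sum to $t$. Along a further subsequence, $\psi_k\to\psi$ uniformly and $\psi_k'\to\psi'$ weakly in $L^2$. The increments of $X^j$ are bounded, so (5.8) gives $\int_0^1\langle\psi_k',G\psi_k\rangle\le C\log k/\Phi_k$. Hence
$$\int_0^1\langle\psi',G\psi\rangle\,dt\le0. \tag{5.9}$$

*Step 3: contradiction.* Let
$$L_J=\{(d_J,w_J):(d,w)\in L,\ d_N=0,\ w_B=0\}.$$
The form $\langle d_J,w_J\rangle=\langle d,w\rangle$ is nonnegative on this subspace.

Fix $t$ and choose $j=j(k)\le k$ with $\Lambda_j/\Lambda_k\to t$. By Lemma 4.1, the pairs $(X^j,U^j)/\Lambda_k$ are bounded modulo $\mathcal V$. A cluster point yields $w(t)\ge0$ with $(\psi(t),w(t))\in L_J$. By Lemma 3.1 ii), also $(0,w(t)-G\psi(t))\in L_J$.

It follows that $(\psi,G\psi)$ takes values in $L_J$, and so does its derivative. By (3.2), $w(t)-G\psi(t)$ is orthogonal to all first components of $L_J$. Thus, at every point $s$ where $\psi$ is differentiable,
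$$\langle\psi'(s),G\psi(t)\rangle=\langle\psi'(s),w(t)\rangle\ge0\qquad\text{for all }t.$$
By (5.9), for almost every $s$ this function of $t$ vanishes at $t=s$. It therefore has a minimum there, and differentiation gives $\langle\psi'(s),G\psi'(s)\rangle=0$.

The zeros of the form on $L_J$ are a subspace, so integration gives
$$0=\langle\psi(1),G\psi(1)\rangle=\langle\psi(1),w(1)\rangle.$$
Lemma 3.1 i) now implies $\psi(1)=0$. But the coordinates of $\psi(1)$ sum to one. $\square$

**Theorem 5.1.** *Suppose that (H1)–(H3) hold. Let $\{x^k\}$ be generated by (IPP), (MP) or (OM), and let $\bar x$ be its limit.*

(1) *We have*
$$H(\bar x,x^k)\lesssim\frac{\log k}k,\qquad\|x^k-\bar x\|+\|y^k-\bar x\|\lesssim\sqrt{\frac{\log k}k}.$$

(2) *If there is no strictly complementary solution, then $\sum_{j\le k}H(\bar x,x^j)\gtrsim\log k$. In particular, $H(\bar x,x^k)$ is not $o(1/k)$.*

(3) *For (IPP), $\sum_{j\le k}\|x^j-x^{j-1}\|\lesssim\log k$.*

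*Proof.* (1) follows from Propositions 5.1 and 5.2 and from (5.2).

(2) Take $i\in J$. By (1), $x_i^k\lesssim\log k/k$, so $U_i^k\gtrsim\log k$ for large $k$. On the other hand, Lemma 4.1 and (5.1) give
$$U_i^k\lesssim\Phi_k\lesssim1+\sum_{j\le k}H(\bar x,x^j).$$

(3) Give $F=\{d\in\ker A:d_Z=0\}$ the inner product $\langle\cdot,\cdot\rangle_*$. Define $\Pi:\mathbb R^n\to F$ by $\langle\Pi g,d\rangle_*=\langle g,d\rangle$ for $d\in F$. The operator $M_F=\Pi M|_F$ is monotone, so it is injective on its range. Hence there is $\gamma>0$ with
$$\|(I+c_kM_F)f\|_*^2\ge\|f\|_*^2+c_k^2\|M_Ff\|_*^2\ge(1+2\gamma)^2\|f\|_*^2,\qquad f\in\operatorname{Im}M_F.$$

Put $f^k=\Pi u^k=\Pi M(x^k-\bar x)$ and $\beta_k=\|x_Z^k\|+\|e^k\|$. Both $x^k-\bar x$ and $x^k-x^{k-1}$ are within $O(\beta_k)$ of $F$. So $f^k$ is within $O(\beta_k)$ of $\operatorname{Im}M_F$. Linearizing the $B$-part of (3.1) and applying $\Pi$, we get
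$$x^k-x^{k-1}=-c_kf^k+o(\|f^k\|)+O(\beta_k).$$
Therefore $f^{k-1}=(I+c_kM_F)f^k+o(\|f^k\|)+O(\beta_k)$. For large $k$ this gives
$$(1+\gamma)\|f^k\|_*\le\|f^{k-1}\|_*+C\beta_k.$$
Summing, $\sum_{j\le k}\|f^j\|\lesssim1+\sum_{j\le k}\beta_j\lesssim\Phi_k$, and (3) follows. $\square$

**Corollary 5.1.** *Consider a two-player zero-sum game on simplices whose payoff is a convex-concave polynomial of degree at most two. With a sufficiently small constant step and any positive starting point, optimistic multiplicative weights and entropic mirror-prox converge to an equilibrium at the rate $O(\log k/k)$ in relative entropy.*

We now show that the logarithm is necessary. Let
$$\Omega=\{x=(1+p,\,1-p,\,z,\,w,\,1-z-w)\ge0\}\subset\mathbb R^5.$$
Write $s=z+w$ and $t=z-w$, and define
$$T(x)=(t/2,\,-t/2,\,s-p,\,s+p,\,0). \tag{5.10}$$
This is the game $\min_p\max_{z,w}\,(pt-s^2/2)$, so $T$ is monotone on $\Omega$.

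Its only solution is $\bar x=(1,1,0,0,1)$. Indeed, $\langle T(x),x-\bar x\rangle=s^2$ forces $s=0$ at any solution, and optimality in $z$ and $w$ then gives $p=0$. Put $E=H(\bar x,x)$ and $m=\sqrt{zw}$.

**Theorem 5.2.** *Let $\sigma\ge0$. Apply exact (IPP), (MP) or (OM) to (5.10), with a constant parameter $\lambda\ge5$ satisfying (H3). There is $\varepsilon_0>0$ such that, for every $x^0\in\Omega_+$ with $E_0<\varepsilon_0$ and $m_0<E_0^{9/8}$,*
$$H(\bar x,x^k)\asymp\frac{\log k}k,\qquad\limsup_{k\to\infty}\frac{k\|x^k-\bar x\|^2}{\log k}>0,\qquad\sum_{j\le k}\|x^j-x^{j-1}\|\gtrsim\log k.$$

*Proof.* Put $c=1/\lambda$, $\mu=2(1+\sigma)$, $\gamma=c/(2\mu)\le1/20$, $P=\mu p^2/2$ and $\rho=\sqrt E$. Near $\bar x$ we have $E=P+s+O(E^2)$, so $p=O(\rho)$ and $s=O(\rho^2)$. In Steps 1 and 2 the implicit constants depend only on $c$ and $\sigma$.

*Step 1: one iteration.* Use the coordinates $(p,z,w)$, and define
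$$\Theta=(\partial_1h-\partial_2h,\ \partial_3h-\partial_5h,\ \partial_4h-\partial_5h),\qquad S=(t,\ s-p,\ s+p).$$
The map $\Theta$ is injective, and (3.1) reads $\Theta(x^k)=\Theta(x^{k-1})-cS(y^k)$.

The first component $\xi$ of $\Theta$ depends only on $p$, with derivative $\mu+O(p^2)$. The other two have Jacobian $I+O(s)$ with respect to $(\log z,\log w)$. Thus a small change $(a,b_1,b_2)$ of $\Theta$ changes $p$ by $O(|a|)$. It changes $(\log z,\log w)$ by $(b_1,b_2)+O(s|b_1|+s|b_2|)$.

We claim that, as long as $E$ is small, the values of $s$ and of $\rho$ at consecutive iterates have ratio $1+O(\rho)$, and
$$S(y^k)-S(x^k)=\big(O(s^2),O(s\rho),O(s\rho)\big). \tag{5.11}$$
For (IPP), (5.11) is trivial, and $E_k\le E_{k-1}$ by (2.1). The claim on the ratios follows from the preceding paragraph, applied at $x^k$.

For the explicit methods, assume inductively that $y^{k-1}-x^{k-1}$ is bounded componentwise by $(s,s\rho,s\rho)$. Then $S(\hat y^k)=(O(s),O(\rho),O(\rho))$. So $y^k-x^{k-1}$, and in turn $x^k-x^{k-1}$, equal $(O(s),O(s\rho),O(s\rho))$. Hence
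$$\Theta(y^k)-\Theta(x^k)=c\big(S(y^k)-S(\hat y^k)\big)=\big(O(s\rho),O(s),O(s)\big),$$
and $y^k-x^k=(O(s\rho),O(s^2),O(s^2))$. This closes the induction and proves the claim.

Write $\Delta f=f_k-f_{k-1}$, and evaluate unindexed quantities at $x^k$. We obtain
$$\Delta\xi=-ct+O(s^2),\qquad\Delta p=-ct/\mu+O(s\rho),$$
$$\Delta\log z=c(p-s)+O(s\rho),\qquad\Delta\log w=-c(p+s)+O(s\rho).$$
In particular, $\Delta\log m=-cs+O(s\rho)$ and $\Delta t=csp+O(s\rho^2)$. By (2.1),
$$\begin{aligned}-\Delta E&=c\langle T(y^k),x^k-\bar x\rangle+H(x^k,x^{k-1})\\&=c\big[s^2+\gamma(t^2+2sP)\big]+O(s\rho^3).\end{aligned}\tag{5.12}$$
Hence $-\Delta\log E\asymp s$. So $E_k$ decreases, and these estimates hold for all $k$.

*Step 2: the geometric mean $m$ stays much smaller than $E$.* Step 1 gives
$$\Delta(\mu pt/E)=c(2sP-t^2)/E+O(s\rho).$$
Define
$$\Psi=\log m-\tfrac98\log E+\frac{\mu pt}{4E}.$$
Its last term is $O(\rho)$, and we may assume it is at most one in absolute value. By (5.12),
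$$\Delta\Psi=\frac cE\Big[-s(P+s)+\tfrac98\big(s^2+\gamma t^2+2\gamma sP\big)+\tfrac14(2sP-t^2)\Big]+O(s\rho).$$
Since $\frac98\gamma\le\frac1{16}$ and $t^2=s^2-4m^2$, the bracket is at most $-s(s+P)/16+m^2$. Using $m\le s/2$, we get
$$\Delta\Psi\le cs\Big(-\frac1{16}+\frac m{2E}+O(\rho)\Big).$$

We have $\Psi_0\le1$. If $\Psi_{k-1}\le1$, then $m_{k-1}\le e^2E_{k-1}^{9/8}$, so $m_k/E_k=O(\varepsilon_0^{1/8})$. For small $\varepsilon_0$ this gives $\Delta\Psi\le0$. By induction,
$$m_k\le e^2E_k^{9/8}\qquad\text{for all }k. \tag{5.13}$$

*Step 3: the rate.* By Theorem 5.1 and Proposition 5.2, $E_k\lesssim\log k/k$ and $\sum_{j\le k}s_j\lesssim\log k$. Let $\phi=\frac12\log(z/w)$, so that $s=2m\cosh\phi$ and $t=s\tanh\phi$. The formula for $\Delta\log m$ gives $|\phi_k|\le\log(1/m_k)\lesssim\log k$. By Step 1,
$$\Delta(\phi\xi)=-ct\phi+O(E).$$

Now $t\phi\ge0$, and $t\phi\ge s(|\phi|-1)\ge s\big(\log\frac s{2m}-1\big)$. Consider separately the cases $s\ge E^{17/16}$ and $s<E^{17/16}$, using (5.13) in the first. In both cases,
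$$t\phi\ge\tfrac1{16}s\log(1/E)-O(E).$$

For large $k$, let $l<k$ be the last index with $E_l\ge2E_k$. Then $E_l\le3E_k$ and $\sum_{j=l+1}^ks_j\gtrsim\log(E_l/E_k)\gtrsim1$. Summing the last two displays over $l<j\le k$ gives
$$\log(1/E_k)\lesssim kE_k+|\phi_l\xi_l|+|\phi_k\xi_k|\lesssim kE_k+\sqrt{E_k}\log k.$$
The last term tends to zero, and $\log(1/E_k)\gtrsim\log k$. Therefore $E_k\gtrsim\log k/k$.

*Step 4: norm and length.* Step 3 gives $\sum_{j\le k}E_j\gtrsim\log^2k$, while $\sum_{j\le k}s_j\lesssim\log k$. Hence $p_k^2$ cannot be $o(\log k/k)$.

Finally, $|\Delta\xi|\ge c(s-2m)-O(s^2)$. The sequences $s_k^2$ and $m_k$ are summable, by the upper bound on $E_k$ and (5.13). Since $\sum_{j\le k}s_j\gtrsim\log(E_0/E_k)\gtrsim\log k$, the bound on the length follows. $\square$

## 6. Conclusions, discussions and future research

Under (H1)–(H3), the worst asymptotic order of the three entropic methods on affine monotone problems is $\log k/k$. For (IPP), the worst order of growth of the path length is $\log k$. These results relate to earlier work as follows.

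- The rates of Papa Quiroz and Cruzado Acuña [15] allow nonlinear pseudomonotone mappings, but for the entropy they require an interior limit. Theorem 5.1 treats all limits in the affine monotone case, and includes the equality constraints they propose. Part (2) shows that, under (H2), $H$-linear convergence does not extend to problems without a strictly complementary solution.

- The bound $O(1/k)$ of Azizian et al. [2] uses second-order sufficiency. For affine problems, Theorems 5.1 and 5.2 show that removing this condition costs exactly one logarithm.

- Daskalakis and Panageas [7] and Wei et al. [23] study matrix games with a unique equilibrium. The linear rate of [23] is stronger than ours on that class. Corollary 5.1 covers all convex-concave quadratic games and adds a rate, for those games, to Orabona's theorem [14]. Our constants depend on the instance. Cai et al. [5] show that such dependence is unavoidable for optimistic multiplicative weights, even on matrix games.

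- Following the iterates near a boundary point that is not a solution, as in Lemma 5.2, is close in spirit to the boundary argument of [14]. Proposition 5.2 was suggested by the oscillation inequality for the Skorokhod problem [3]. That inequality does not apply directly here, and (5.8) takes its place.

Our proof uses the affine structure to keep the sums $(X^k,U^k)$ in a fixed subspace. It remains open whether a rate $k^{-1+o(1)}$ holds for nonlinear monotone mappings under a Lipschitz error bound. Neither the regime $\lambda_k\to0$ nor the $\varphi$-divergence distances of [15] are covered here.
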